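\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\Kb{\overline{\mathbf{K}}}
\def\Q{\mathbf{Q}}
\def\D{\mathbf{D}}
\def\E{\mathcal{E}}
\def\om{\mathrm{OM}}
\def\Mo{\mathrm{M}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Semidefinite relaxations for ordered weighted averages]{An elementary convergence proof for semidefinite relaxations of ordered weighted averages of rational functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blanco, El-Haj-Ben-Ali and Puerto proposed a sparse and a dense hierarchy of semidefinite programs for minimizing an ordered weighted average of rational functions over a compact semi-algebraic set. We give a short, self-contained proof of convergence. One derivative reduces the limit problem to a single point, and a count in a doubly stochastic matrix sorts the functions there. No positivity certificate, moment theorem or duality theorem is needed. The convergence claim for the sparse hierarchy is false as printed. We show this by two examples and prove it for a corrected hierarchy, with the same variables and with blocks of the same size. We also prove convergence of the dense hierarchy and both of the original rank tests for exactness.
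\end{abstract}

\maketitle

\section{Introduction}

An ordered weighted average, or ordered median function, sorts finitely many values and weights each one according to its position. The maximum, the median, the trimmed means and the range all have this form, and so do many objectives of location theory \cite{NP}. Blanco, El-Haj-Ben-Ali and Puerto \cite{BEP} minimize such an average of rational functions by encoding the order in a permutation matrix and applying the moment relaxations of Lasserre \cite{L1}. Their main result states that the relaxations converge and that a rank condition certifies exactness. It comes in a sparse form \cite[Theorem 12]{BEP} and in a dense form, stated for location problems \cite[Theorem 14]{BEP}. (We refer throughout to the arXiv version.)

Their proofs invoke the work of Jibetean and de Klerk \cite{JK} on rational objectives and the sparse convergence theorem of Lasserre \cite{L2}. Both rest on Putinar's theorem \cite{Pu}, and \cite{L2} also glues measures with given marginals. These ingredients have been simplified over the years. Schweighofer \cite{Sw} and Averkov \cite{Av} derive Putinar's theorem from P\'olya's theorem. Burgdorf, Scheiderer and Schweighofer \cite{BSS} derive it from a separation theorem, the Krein--Milman theorem and polynomial approximation of the square root. Grimm, Netzer and Schweighofer \cite{GNS} reduce the sparse theorem to a Positivstellensatz on the ball.

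Our first goal is a proof that needs none of these results. We minimize over the functionals that satisfy the constraints of all orders, and we perturb a minimizer by $(1+ta)^2$, where $a$ is a polynomial in the original variables. The derivative at $t=0$ vanishes, and this lets us fix those variables at one point (Lemma \ref{l:fix}). What remains is a finite count (Lemma \ref{l:sort}). The sparse and the dense hierarchy are handled together.

Our second goal is a correct statement. Part (a) of \cite[Theorem 12]{BEP}, the convergence of the sparse hierarchy, is false as printed. It stays false if the assignment equations are imposed with all their multiples. We prove it after imposing those multiples and replacing consecutive pairs of positions by all pairs. The added constraints are redundant for the original problem. They leave the size of the blocks unchanged, but for $m$ functions there are $\binom m2$ blocks instead of about $m$. Part (b) of that theorem is true as printed, and we prove it for both versions.

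Several ideas come from earlier work. The closest result to Lemma \ref{l:fix} is the multiplicativity of pure states \cite[Theorem 4.5]{BSS}. Reweighting by squares in order to fix a variable approximately is a technique of Barak, Kothari and Steurer \cite{BKS}, and our derivative is the classical one of the Rayleigh quotient. Multiplying constraints by a binary variable goes back to Sherali and Adams \cite{SA}. Lemma \ref{l:flat}, which serves only for the rank tests, is due to Curto and Fialkow \cite{CF}. We include its known proof by the truncated GNS construction (see L\'opez Quijorna \cite{LQ}).

The paper has five sections. Section \ref{s:pre} proves the two general lemmas. Section \ref{s:main} defines the relaxations, gives the counterexamples and proves the main theorem. Section \ref{s:loc} applies it to location problems, and Section \ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

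Let $x=(x_1,\dots,x_n)$, let $g_0=1$ and $g_1,\dots,g_\ell\in\R[x]$, and suppose that $\K=\{x:g_k(x)\ge0,\ k=1,\dots,\ell\}$ is nonempty. We assume \emph{Putinar's property} in the form
\begin{equation}\label{eq:put}
M-\|x\|_2^2=\sum_{k=0}^{\ell}\sigma_kg_k\qquad\text{for some $M>0$ and some sums of squares }\sigma_k\in\R[x].
\end{equation}
This is one of the two equivalent forms of the hypothesis recorded in \cite[Section 2]{BEP}, and it is the one used in the proofs there. It makes $\K$ compact.

We write linear functionals $L$ instead of moment sequences. The moment matrix $\Mo_r(L)$ is the matrix of the form $(a,b)\mapsto L(ab)$ on polynomials of degree at most $r$. The localizing constraint of order $r$ for a polynomial $g$ says that $L(gb^2)\ge0$ whenever $\deg(gb^2)\le 2r$. Sets of functionals carry the topology of pointwise convergence.

Let $V$ be a vector space of polynomials in $x$ and possibly further variables, with $1\in V$ and $\R[x]V\subseteq V$. Let $S$ be a set of linear functionals on $V$, all with $L(1)=1$. We call $S$ \emph{stable} if the functional $v\mapsto L(a^2v)/L(a^2)$ belongs to $S$ whenever $L\in S$, $a\in\R[x]$ and $L(a^2)>0$.

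\begin{lemma}\label{l:fix}
Let $S$ be nonempty, compact and stable, and let $P\in V$. Then the minimum of $L(P)$ over $S$ is attained at some $L$ whose restriction to $\R[x]$ is the evaluation at a point $\xi\in\R^n$.
\end{lemma}

\begin{proof}
Let $c$ be the minimum and $S'$ the nonempty compact set of minimizers. Take $L\in S'$ and $a\in\R[x]$. For small $|t|$ we have $L((1+ta)^2)>0$, so stability gives
\[
L\big((1+ta)^2(P-c)\big)\ge0,
\]
with equality at $t=0$. The derivative at $t=0$ therefore vanishes, that is, $L(aP)=c\,L(a)$. This identity, with $a^2$ in place of $a$, shows that $S'$ is stable too.

We may thus repeat the step, minimizing $L(x_1)$ over $S'$, then $L(x_2)$ over the new minimizers, and so on up to $x_n$. Let $\xi_1,\dots,\xi_n$ be the minima. Any $L$ in the last set satisfies $L(ax_i)=\xi_iL(a)$ for all $i$ and all $a\in\R[x]$. Hence $L(a)=a(\xi)$.
\end{proof}

\begin{lemma}[\cite{CF}]\label{l:flat}
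Let $z$ be a finite list of variables and let $1\le d\le r$. Suppose that $\Mo_r(L)\succeq0$ and $\rank\Mo_r(L)=\rank\Mo_{r-d}(L)=t$. Then, in degree at most $2r$, $L$ is a combination with positive weights of the evaluations at $t$ distinct points $z^1,\dots,z^t$. Moreover, there are polynomials $a_s$ of degree at most $r-d$ such that $L(ga_s^2)=g(z^s)$ whenever $\deg g\le 2d$.
\end{lemma}

\begin{proof}
The polynomials of degree at most $r$, modulo the kernel of $\Mo_r(L)$, form a Euclidean space of dimension $t$ with $\langle[a],[b]\rangle=L(ab)$. By the rank condition, every class has a representative of degree at most $r-d$. For $a,b$ of degree less than $r$ we have
\[
\langle[z_ia],[b]\rangle=\langle[a],[z_ib]\rangle,\qquad \langle[z_ia],[z_jb]\rangle=\langle[z_ja],[z_ib]\rangle .
\]
By the first identity, $X_i[a]:=[z_ia]$ is a well-defined symmetric operator. By the second, the $X_i$ commute. Choose an orthonormal basis with $X_ie_s=z^s_ie_s$ and put $\beta_s=\langle[1],e_s\rangle$. Induction on the degree gives $\langle[a],e_s\rangle=\beta_sa(z^s)$ for $\deg a\le r$. Hence $L(ab)=\sum_s\beta_s^2\,a(z^s)b(z^s)$, and these products $ab$ span the polynomials of degree at most $2r$.

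Finally, write $e_s=[a_s]$ with $\deg a_s\le r-d$. Then $\beta_{s'}a_s(z^{s'})=\delta_{ss'}$. So no $\beta_s$ vanishes, the points are distinct, and $L(ga_s^2)=g(z^s)$.
\end{proof}

\section{Minimizing an ordered weighted average of rational functions}\label{s:main}

Let $f_i=p_i/q_i$, $i=1,\dots,m$, be rational functions with $q_i>0$ on $\K$. Let $f_{(1)}(x)\ge\dots\ge f_{(m)}(x)$ be their sorted values, and let $\lambda_1,\dots,\lambda_m\in\R[x]$ be arbitrary weights. The problem is to find
\[
\rho_\lambda=\min_{x\in\K}\om(x),\qquad \om(x)=\sum_{j=1}^m\lambda_j(x)f_{(j)}(x).
\]
Following \cite{BEP}, we introduce an $m\times m$ matrix of variables $w_{ij}$, whose $j$-th column selects the function in position $j$. Define the polynomials
\[
q=\prod_{i}q_i,\qquad F_i=qf_i,\qquad Z_j=\sum_{i}w_{ij}F_i,\qquad p=\sum_j\lambda_jZ_j .
\]
Let $\E$ consist of all the polynomials $w_{ij}^2-w_{ij}$, $\sum_iw_{ij}-1$ and $\sum_jw_{ij}-1$. Their common zeros are the permutation matrices. Put
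\[
\Kb=\{(x,w):\ x\in\K,\quad e(w)=0\ \ (e\in\E),\quad Z_1\ge\dots\ge Z_m\}.
\]
Since $q>0$ on $\K$, a point $(x,w)$ lies in $\Kb$ exactly when $x\in\K$ and $w$ is a permutation matrix that sorts the values $f_i(x)$. So every $x\in\K$ lifts to $\Kb$, and $p/q=\om$ on $\Kb$.

For $j\le k$, the \emph{block} $A_{jk}$ is the ring of polynomials in $x$ and in columns $j$ and $k$ of $w$. Let $V$ be the linear span of all blocks. We consider the following conditions on a linear functional $L$ on $V$:
\begin{align}
&L(g_ka^2)\ge0 &&(a\in\R[x],\ 0\le k\le\ell),\label{c1}\\
&L(b^2)\ge0,\quad L\big((Z_j-Z_k)b^2\big)\ge0 &&(b\in A_{jk},\ j\le k),\label{c2}\\
&L(ec)=0 &&(e\in\E,\ c\in\R[x,w],\ ec\in V).\label{c3}
\end{align}
Let $C_r$ be the cone of functionals that satisfy each of these conditions whenever the argument of $L$ has degree at most $2r$.

Let $G$ consist of the $g_k$, the differences $Z_j-Z_{j+1}$ and the polynomials $\pm e$ for $e\in\E$. Put $d=\max_{g\in G}\lceil(\deg g)/2\rceil$. For $r\ge d$ with $2r\ge\max\{\deg p,\deg q\}$ we consider three semidefinite programs. Each minimizes $L(p)$ subject to $L(q)=1$, and they differ in the remaining constraints.
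\begin{itemize}
\item The \emph{sparse} program $\Q_r$ requires $L\in C_r$.
\item The \emph{printed} sparse program $\Q_r^0$ of \cite[Section 3.2]{BEP} requires, in degree at most $2r$, condition \eqref{c1}, condition \eqref{c2} only for $k=j+1$, and condition \eqref{c3} only for $c=1$. It also has localizing constraints for the redundant inequality $m-\sum w_{ij}^2\ge0$. (We read the index set $I(j)$ of \cite{BEP} as the $j$-th column, so that $Z_j-Z_{j+1}$ lies in the $j$-th block.)
\item The \emph{dense} program $\D_r$ of \cite[Section 4]{BEP} has $L$ defined on $\R[x,w]$, and requires $L(gb^2)\ge0$ for all $g\in G$ and $b\in\R[x,w]$ with $\deg(gb^2)\le2r$. Here the constraint for $m-\sum w_{ij}^2$ is automatic, because this polynomial is a linear combination of elements of $\E$.
\end{itemize}
The evaluation at a point of $\Kb$, divided by the value of $q$ there, is feasible for all three programs. Their optimal values are therefore at most $\rho_\lambda$, and they are nondecreasing in $r$.

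\subsection{Two cases in which the printed hierarchy fails}

The theorem of \cite{L2} requires every constraint to lie in one block. The row equations $\sum_jw_{ij}=1$ involve all the columns, so it does not apply. The following examples show that the conclusion fails as well.

\begin{ex}\label{ex:1}
Let $\K=\{1-x^2\ge0\}$, $f_1=1+x$, $f_2=1-x$ and $\lambda=(1,0)$, so that $\rho_\lambda=1$. Let $L$ be the average of the evaluations at the two points
\[
x=-1,\quad w=\begin{pmatrix}1&1\\0&0\end{pmatrix}\qquad\text{and}\qquad x=1,\quad w=\begin{pmatrix}0&0\\1&1\end{pmatrix}.
\]
Both points have $Z_1=Z_2=0$ and satisfy every constraint except the row equations. Those hold on average, which is all that $\Q_r^0$ asks. Hence $\inf\Q_r^0\le0<\rho_\lambda$ for every $r$.
\end{ex}

\begin{ex}\label{ex:2}
Imposing all multiples of the equations does not rescue consecutive blocks. Take the constant functions $(f_1,\dots,f_4)=(1,1,0,0)$ and $\lambda=(1,0,0,0)$, so that $\rho_\lambda=1$, and fix $\xi\in\K$. For a word $s$ with two ones and two zeros, let $E_s$ be the average of the evaluations at the four points $(\xi,W)$ where $W$ is a permutation matrix with $(Z_1,\dots,Z_4)=s$. The restriction of $E_s$ to $A_{jk}$ depends only on $(s_j,s_k)$. Put
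\[
L=\tfrac12\big(E_{1100}+E_{0011}+E_{1001}+E_{0110}-E_{1010}-E_{0101}\big).
\]
Then $L(1)=1$, and $L$ vanishes on the whole ideal generated by $\E$. On $A_{12}$ and on $A_{34}$ it equals $\frac12(E_{1100}+E_{0011})$. On $A_{23}$ it equals $\frac12(E_{1001}+E_{0110})$. So on each $A_{j,j+1}$ it is an average of evaluations at points with $Z_j=Z_{j+1}$, and it is feasible at every order. However, $L(p)=\frac12<\rho_\lambda$.
\end{ex}

\subsection{The convergence result}

Let $S$ be the set of functionals on $V$ that satisfy $L(1)=1$ and \eqref{c1}--\eqref{c3} in all degrees. For a monomial $\mu\in V$ in the variables $w$ alone, \eqref{c2} and \eqref{c3} give
\begin{equation}\label{eq:mu}
L(\mu)=L(\mu^2)\ge0 .
\end{equation}
This holds for $L\in S$, and also for $L\in C_r$ when $r\ge\deg\mu$.

\begin{lemma}\label{l:bound}
For each $v\in V$ there is a constant $N_v$ such that $|L(v)|\le N_vL(1)$ for all large $r$ and all $L\in C_r$.
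\end{lemma}

\begin{proof}
It suffices to treat $v=x^\alpha\mu$, with $\mu$ as in \eqref{eq:mu}. For a fixed $a\in\R[x]$ and large $r$, \eqref{eq:put} and \eqref{c1} give $L(x_i^2a^2)\le ML(a^2)$. By induction, $L(x^{2\alpha})\le M^{|\alpha|}L(1)$. Also $L(1)-L(\mu^2)=L((1-\mu)^2)\ge0$. Since $L((x^\alpha\pm\mu)^2)\ge0$, we obtain $2|L(v)|\le(M^{|\alpha|}+1)L(1)$.
\end{proof}

\begin{lemma}\label{l:sort}
If $L\in S$ restricts on $\R[x]$ to the evaluation at $\xi$, then $\xi\in\K$ and $L(p)=q(\xi)\,\om(\xi)$.
\end{lemma}

\begin{proof}
We have $g_k(\xi)=L(g_k)\ge0$, so $\xi\in\K$. For $a\in\R[x]$ we have $L((a-a(\xi))^2)=0$. The Cauchy--Schwarz inequality in each block then gives $L(av)=a(\xi)L(v)$ for all $v\in V$. Put $\phi_i=F_i(\xi)$.

Let $\mu$ be as in \eqref{eq:mu} and divisible by $w_{ij}$. The $j$-th column equation, multiplied by $\mu$, gives $\sum_sL(\mu w_{sj})=L(\mu)=L(\mu w_{ij})$. The terms with $s\ne i$ are nonnegative, so they vanish, and $L(\mu Z_j)=\phi_iL(\mu)$. Applying this to $\mu=(w_{ij}w_{sk})^2$, we obtain from \eqref{c2}
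\begin{equation}\label{eq:order}
(\phi_i-\phi_s)\,L(w_{ij}w_{sk})=L\big((Z_j-Z_k)(w_{ij}w_{sk})^2\big)\ge0\qquad(j\le k).
\end{equation}

Now fix $i,j$ with $L(w_{ij})>0$. The row and column equations, multiplied by $w_{ij}$, show that
\[
B_{sk}=L(w_{ij}w_{sk})/L(w_{ij})
\]
is a doubly stochastic matrix. By \eqref{eq:order}, its first $j$ columns are supported on the rows $s$ with $\phi_s\ge\phi_i$. These columns have total mass $j$ and each row has mass $1$, so there are at least $j$ such rows. In the same way, the last $m-j+1$ columns show that at least $m-j+1$ rows have $\phi_s\le\phi_i$. Hence $\phi_i$ is the $j$-th largest of $\phi_1,\dots,\phi_m$, namely $q(\xi)f_{(j)}(\xi)$.

Since the numbers $L(w_{ij})$, $i=1,\dots,m$, are nonnegative with sum $1$, it follows that $L(Z_j)=\sum_i\phi_iL(w_{ij})=q(\xi)f_{(j)}(\xi)$. Multiply by $\lambda_j(\xi)$ and sum over $j$.
\end{proof}

We write $\Mo_r(L,A)$ for the moment matrix of the restriction of $L$ to a block $A$.

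\begin{theorem}\label{th:main}
Under assumption \eqref{eq:put}, the following hold.

\textup{(a)} $\inf\Q_r\uparrow\rho_\lambda$ and $\inf\D_r\uparrow\rho_\lambda$ as $r\to\infty$.

\textup{(b)} Let $m\ge2$ and let $L$ be an optimal solution of $\Q_r$ or of $\Q^0_r$. Suppose that, for $j=1,\dots,m-1$,
\[
\rank\Mo_r(L,A_{j,j+1})=\rank\Mo_{r-1}(L,A_{j,j+1})\qquad\text{and}\qquad\rank\Mo_r(L,A_{j+1,j+1})=1 .
\]
Then $L(p)=\rho_\lambda$. On each $A_{j,j+1}$, in degree at most $2r$, $L/L(1)$ is the evaluation at one and the same point $(\xi,W)\in\Kb$, and $\xi$ minimizes $\om$ on $\K$.

\textup{(c)} Let $L$ be an optimal solution of $\D_r$ with $\rank\Mo_r(L)=\rank\Mo_{r-d}(L)=t$. Then $L(p)=\rho_\lambda$, and the $t$ points given by Lemma \ref{l:flat} are global minimizers of $p/q$ on $\Kb$.
\end{theorem}

The hypotheses of \cite[Theorem 12(b)]{BEP} imply those of (b). They ask for flatness of the same blocks with a gap of at least one degree, and for rank one on the overlaps of the blocks, which include $A_{22},\dots,A_{mm}$. For $m=1$ there is nothing to sort and only one block, which is the setting of (c).

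\begin{proof}
(a) Let $\gamma>\sup_r\inf\Q_r$ and put $P=p-\gamma q$. For each $r$ choose $L_r\in C_r$ with $L_r(q)=1$ and $L_r(P)\le0$. Lemma \ref{l:bound}, applied to $q$, shows that $L_r(1)>0$ for large $r$. Applied to each monomial, it shows that a diagonal subsequence of $L_r/L_r(1)$ converges pointwise. The limit lies in $S$ and is nonpositive at $P$.

The set $S$ is closed and, by Lemma \ref{l:bound}, pointwise bounded, so it is compact. It is stable, because multiplication by the square of a polynomial in $x$ preserves the form of each argument in \eqref{c1}--\eqref{c3}. Lemmas \ref{l:fix} and \ref{l:sort} now give $L\in S$ and $\xi\in\K$ with
\[
0\ge L(P)=q(\xi)\big(\om(\xi)-\gamma\big).
\]
Thus $\gamma\ge\rho_\lambda$, which proves the claim for $\Q_r$.

Every feasible solution of $\D_{r+1}$ restricts to one of $\Q_r$. Indeed, \eqref{c2} follows by writing $Z_j-Z_k$ as a sum of consecutive differences, all of the same degree. Condition \eqref{c3} follows by writing each monomial of $c$ as $bb'=\frac14\big((b+b')^2-(b-b')^2\big)$ with $\deg b,\deg b'\le r$. Hence $\inf\Q_r\le\inf\D_{r+1}\le\rho_\lambda$.

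(b) By Lemma \ref{l:flat}, $L$ is a positive combination of evaluations on each $A_{j,j+1}$. Since $L(q)=1$, we have $L(1)>0$. Put $E=L/L(1)$, $\xi_i=E(x_i)$ and $W_{ij}=E(w_{ij})$. The rank-one conditions give $E(z^2)=E(z)^2$ for every variable $z$ outside the first column of $w$. As $E(w_{ij}^2)=W_{ij}$, we get $W_{ij}\in\{0,1\}$ for $j\ge2$. Then $W_{i1}=1-\sum_{j\ge2}W_{ij}$ is an integer at most $1$, and it equals $E(w_{i1}^2)\ge0$. So $W_{i1}\in\{0,1\}$ as well, and $E(w_{i1}^2)=E(w_{i1})^2$.

All variances vanish, so on each $A_{j,j+1}$ the functional $E$ is the evaluation at $(\xi,W)$. The constraints $E(g_k)\ge0$, $E(Z_j-Z_{j+1})\ge0$ and $E(e)=0$ put this point in $\Kb$. Therefore $\rho_\lambda\ge L(p)=E(p)/E(q)=\om(\xi)\ge\rho_\lambda$.

(c) With the notation of Lemma \ref{l:flat}, $g(z^s)=L(ga_s^2)\ge0$ for every $g\in G$, so $z^s\in\Kb$. Since $L(q)=1$, the number $L(p)$ is a convex combination, with positive coefficients, of the values $p(z^s)/q(z^s)\ge\rho_\lambda$. As $L(p)\le\rho_\lambda$, all these values equal $\rho_\lambda$.
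\end{proof}

\section{Location problems with rational objective functions}\label{s:loc}

Let $a_1,\dots,a_N\in\R^n$ be demand points, and let $\tau=\alpha/\beta\ge1$ with positive integers $\alpha,\beta$. The $f_i$ are now rational functions, with positive denominators, of the distances $u_k=\|x-a_k\|_\tau$. Let $\rho_\lambda$ be the minimum of their ordered weighted average over $\K$. Define $\widetilde\K$, in the variables $(x,u,v)$, by $x\in\K$ and
\[
u_k\ge0,\quad v_{kl}\ge0,\quad v_{kl}^{2\beta}=(x_l-a_{kl})^{2\alpha},\quad u_k^\alpha=\Big(\sum_lv_{kl}\Big)^\beta,\quad \|(x,u,v)\|_2^2\le M',
\]
where $M'$ is so large that the last constraint is redundant.

This is the lifting of \cite[Section 4]{BEP}, with equations for $v_{kl}$ and with the signs and the bound made explicit. The inequalities printed there for $v_{kl}$ define an unbounded set, whereas \cite[Theorem 14]{BEP} assumes a compact one.

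\begin{theorem}
Form the relaxations of Section \ref{s:main} with $\widetilde\K$ in place of $\K$. Then $\inf\Q_r\uparrow\rho_\lambda$ and $\inf\D_r\uparrow\rho_\lambda$. Under the rank condition of Theorem \ref{th:main}\textup{(b)} or \textup{(c)} the relaxation is exact, and the $x$-coordinates of the extracted points are optimal locations.
\end{theorem}

\begin{proof}
The constraints force $v_{kl}=|x_l-a_{kl}|^\tau$ and $u_k=\|x-a_k\|_\tau$. So $\widetilde\K$ is a graph over $\K$, and the minimum is unchanged. Its last constraint gives \eqref{eq:put}. Apply Theorem \ref{th:main}.
\end{proof}

\section{Conclusions}\label{s:con}

Convergence of these relaxations needs only compactness, one derivative and a count, and the rank tests need only the diagonalization of commuting symmetric matrices. The proof also shows what a sparse relaxation has to provide: the original variables in every block, and a comparison of each position with the others. The running intersection property of \cite{L2} plays no role, and the blocks $A_{jk}$ do not have it when $m\ge3$. The argument gives no rate of convergence.

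\begin{thebibliography}{99}

\bibitem{Av} G. Averkov, Constructive proofs of some Positivstellens\"atze for compact semialgebraic subsets of $\R^d$, J. Optim. Theory Appl. 158 (2013); arXiv:1201.4066.

\bibitem{BKS} B. Barak, P. Kothari and D. Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, STOC 2017; arXiv:1701.06321.

\bibitem{BEP} V. Blanco, S. El-Haj-Ben-Ali and J. Puerto, A semidefinite programming approach for minimizing ordered weighted averages of rational functions, arXiv:1106.2407 (2011).

\bibitem{BSS} S. Burgdorf, C. Scheiderer and M. Schweighofer, Pure states, nonnegative polynomials and sums of squares, Comment. Math. Helv. 87 (2012); arXiv:0905.4161.

\bibitem{CF} R. Curto and L. Fialkow, Truncated $K$-moment problems in several variables, J. Operator Theory 54 (2005); arXiv:math/0507067.

\bibitem{GNS} D. Grimm, T. Netzer and M. Schweighofer, A note on the representation of positive polynomials with structured sparsity, Arch. Math. 89 (2007); arXiv:math/0611498.

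\bibitem{JK} D. Jibetean and E. de Klerk, Global optimization of rational functions: a semidefinite programming approach, Math. Program. 106 (2006), 93--109.

\bibitem{L1} J. B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM J. Optim. 11 (2001), 796--817.

\bibitem{L2} J. B. Lasserre, Convergent SDP-relaxations in polynomial optimization with sparsity, SIAM J. Optim. 17 (2006), 822--843.

\bibitem{LQ} M. L\'opez Quijorna, Detecting optimality and extracting solutions in polynomial optimization with the truncated GNS construction, arXiv:1704.02034.

\bibitem{NP} S. Nickel and J. Puerto, \emph{Location Theory: A Unified Approach}, Springer, 2005.

\bibitem{Pu} M. Putinar, Positive polynomials on compact semi-algebraic sets, Indiana Univ. Math. J. 42 (1993), 969--984.

\bibitem{Sw} M. Schweighofer, Optimization of polynomials on compact semialgebraic sets, SIAM J. Optim. 15 (2005), 805--825.

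\bibitem{SA} H. Sherali and W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990), 411--430.

\end{thebibliography}

\end{document}
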